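# SHARP STABILITY OF THE PARETO POINT SELECTED BY THE SHORT-STEP INEXACT PROJECTED GRADIENT METHOD FOR STRONGLY CONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far relative errors in the search directions can move the limit of the multiobjective projected gradient method. The objectives are $\mu$-strongly convex with $L$-Lipschitz gradients, $L\ge2\mu$, and the step parameter satisfies $\beta L\le1-\delta_{\max}$, where $\delta_{\max}$ is the line search constant. For every sequence of tolerances bounded away from 1, we determine the worst-case normalized distance between the exact and inexact limits, over all dimensions and numbers of objectives, up to a factor depending only on $\beta L$. For a constant tolerance $\sigma=2^{-\ell}\le1/4$, its order is $(\log\ell/\ell)^{\gamma}$, where $\gamma=-\log_2(1-\beta\mu)$. Without constraints, the order is $\ell^{-\gamma}$, with constants depending also on $\beta\mu$. For constrained problems, the exponent $\gamma$ cannot be increased even if the constant may depend on the problem.

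**Keywords.** Gradient method; Multiobjective optimization; Pareto optimality; Relative error; Stability.

## 1. Introduction

This paper is concerned with the multiobjective problem

$$\min_{x\in C}F(x),\tag{1.1}$$

where $F=(f_1,\cdots,f_m)^\top:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $C\subseteq\mathbb R^n$ is nonempty, closed and convex. Descent methods for (1.1) need no weights from the user, so the iteration itself decides which of the many Pareto optimal points is returned.

In the steepest descent method of Fliege and Svaiter [5] and the projected gradient method of Graña Drummond and Iusem [8], each direction solves a minimax subproblem. Versions that solve it only up to a relative tolerance $\sigma\in[0,1)$ were studied in [5, 7, 9]. Zhao, Zhang and Yao [16] combined such directions with a nonmonotone line search derived from [11, 14]. For convex $F$ and scalarization compatible directions, they proved convergence to a weak Pareto optimal point under a standard existence assumption. Recently, Fan et al. [4] obtained an $O(1/k)$ rate for an inexact proximal gradient method, and earlier Peitz and Dellnitz [12] treated errors in the gradients.

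These results concern the optimality of the output. They do not say whether the inexact method returns nearly the *same* compromise as the exact one. For one strongly convex objective, this question does not arise, since the minimizer is unique. For several objectives, it determines whether the output is a property of the method or of its inner solver.

The closest work that we know is by Svaiter [13], who proved that the steepest descent direction is Hölder continuous with optimal exponent $1/2$. Huang and Chen [10] obtained Lipschitz continuity under a nondegeneracy condition. These estimates describe a single direction. Chen et al. [3] studied how a stochastic method with gradually updated weights responds to a change of one sample. To our knowledge, the dependence of the limit on the tolerances has not been determined in the literature.

We determine it for $\mu$-strongly convex objectives with $L$-Lipschitz gradients, under a bound on the step parameter $\beta$ that makes the line search accept every unit step. Let $q=1-\beta\mu$, and let $\sigma_j$ be the tolerance at iteration $j$. Up to a constant factor in the accuracy, the inexact limit is guaranteed to have normalized accuracy $q^k$ if and only if

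$$\sigma_j<q^{\,k2^{k-j}}\qquad\text{for } j=0,\cdots,k.\tag{1.2}$$

Thus each subproblem needs twice as many correct digits as the next one, and tightening the tolerances along the run cannot repair an early error. For fixed $\beta L$, one error that is doubly exponentially small in $L/\mu$ can move the limit by a fixed fraction of the a priori bound. Every lower bound below uses a single inexact direction, which is scalarization compatible.

The paper is arranged as follows. Section 2 collects facts on the subproblem. Section 3 recalls the algorithm, proves the basic estimates, and shows that neither strong convexity nor a bound on $\beta$ can be omitted. Sections 4 and 5 give matching bounds with and without constraints. Section 6 treats problems that do not vary with the tolerance, and Section 7 concludes.

## 2. Notations and Preliminary Results

We write $\mathbb N^*=\{0,1,2,\cdots\}$, $\preceq$ for the componentwise order, $\Lambda^m$ for the unit simplex, and $P_\Omega$ for the projection onto a closed convex set $\Omega$. For $\lambda\in\Lambda^m$, put $f_\lambda=\sum_i\lambda_if_i$. Logarithms are to base 2.

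Given $\beta>0$ and $x\in C$, let

$$\varphi_x(v)=\beta\max_i\langle\nabla f_i(x),v\rangle+\tfrac12\|v\|^2 .$$

Its minimizer on $C-x$ is the exact direction $v(x)$, and its minimum there is $\theta(x)\le0$.

**Definition 2.1.** ([7, 16]) A vector $v\in C-x$ is a *$\sigma$-approximate direction* at $x$ if $\varphi_x(v)\le(1-\sigma)\theta(x)$. It is *scalarization compatible* (*s-compatible*) if $v=P_{C-x}(-\beta\nabla f_\lambda(x))$ for some $\lambda\in\Lambda^m$.

Strong convexity of $\varphi_x$ gives

$$\varphi_x(v)\ge\theta(x)+\tfrac12\|v-v(x)\|^2,\qquad v\in C-x.\tag{2.1}$$

Also, $\varphi_x\ge-\frac12\beta^2\|\nabla f_i(x)\|^2$ for each $i$. Hence, for every $\sigma$-approximate direction $v$,

$$\|v(x)\|^2\le2|\theta(x)|\le\beta^2\min_i\|\nabla f_i(x)\|^2,\qquad\|v-v(x)\|^2\le2\sigma|\theta(x)|.\tag{2.2}$$

The function $\theta$ is continuous on $C$ [16, Lemma 3.2]. If $C=\mathbb R^n$, then $2|\theta(x)|=\|v(x)\|^2$, and $-v(x)/\beta$ is the least-norm element of the convex hull of the gradients [13].

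**Lemma 2.1.** *Let $x\in C$.*

(i) *We have $v=v(x)$ if and only if there is $\lambda\in\Lambda^m$ such that $v=P_{C-x}(-\beta\nabla f_\lambda(x))$ and $\langle\nabla f_i(x)-\nabla f_\lambda(x),v\rangle\le0$ for all $i$.*

(ii) *If $v=-\beta\nabla f_l(x)\in C-x$ and $\beta\langle\nabla f_i(x)-\nabla f_l(x),v\rangle\le\frac\sigma2\|v\|^2$ for all $i$, then $v$ is an s-compatible $\sigma$-approximate direction.*

*Proof.* Assertion (i) is the optimality condition for the subproblem, written with the formula for the subdifferential of a maximum. In (ii), we have $\varphi_x(v)\le-\frac{1-\sigma}2\|v\|^2$, while $\theta(x)\ge-\frac12\|v\|^2$ by (2.2). □

## 3. The Algorithm and Properties

The following is the method of [16], with a tolerance that may vary with the iteration.

**Algorithm 3.1**

**Step 1** Take $\beta>0$, $\eta_{\max}\in[0,1)$, $\delta_{\max}\in(0,1)$, $0<\delta_{\min}<(1-\eta_{\max})\delta_{\max}$, and nonnegative tolerances $\boldsymbol\sigma=(\sigma_k)$ with $\sup_k\sigma_k<1$. Take $x_0\in C$, and put $C_0=F(x_0)$, $Q_0=1$, $k=0$.

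**Step 2** Find a $\sigma_k$-approximate direction $v_k$ at $x_k$. Stop if $v_k=0$.

**Step 3** Take $\eta_k\in[0,\eta_{\max}]$, $Q_{k+1}=\eta_kQ_k+1$ and $\delta_k\in[\delta_{\min},\delta_{\max}/Q_{k+1}]$. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\cdots\}$ with
$$F(x_k+\alpha v_k)\preceq C_k+Q_{k+1}\delta_k\alpha J_F(x_k)v_k,$$
where $J_F$ is the Jacobian of $F$.

**Step 4** Put $x_{k+1}=x_k+\alpha_kv_k$ and $C_{k+1}=(\eta_kQ_kC_k+F(x_{k+1}))/Q_{k+1}$. Increase $k$ and return to Step 2.

A run that stops is continued as a constant sequence. The *exact run* is the one with $v_k=v(x_k)$ for all $k$. Except in Examples 3.1 and 3.2, we assume the following.

**(H1)** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient on $\mathbb R^n$, where $0<2\mu\le L$.

**(H2)** $\beta L\le1-\delta_{\max}$.

Set $q=1-\beta\mu$ and $\gamma=\log(1/q)$. Replacing $F$ by $\beta F$, **we take $\beta=1$ in all proofs**. Then $\mu<\frac12$, $L<1$ and $\mu\le\gamma\le2\mu$. We put $M=L-\mu\ge L/2$ and $H=\lceil\log(1/\mu)\rceil+1\ge2$, and note that

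$$\tfrac14\le q^{1/\mu}\le\tfrac12,\qquad 2^H\ge2/\mu,\qquad q^{-H}\le(4/\mu)^\gamma\le(4/\mu)^{2\mu}\le8.\tag{3.1}$$

Linear convergence of the exact method is known; see [6, 15]. We need it in the following form.

**Lemma 3.1.** *Let $\beta=1$ and $x\in C$.*

(i) $|\theta(x+v(x))|\le q^2|\theta(x)|$.

(ii) *If $z\in C$, $\varepsilon\ge0$ and $f_i(z)\le f_i(x)+\varepsilon$ for all $i$, then $\|z-x\|^2\le8|\theta(x)|/\mu^2+4\varepsilon/\mu$.*

*Proof.* (i) Let $v=v(x)$ and $x^+=x+v$, and take $\lambda$ from Lemma 2.1(i). The map $I-\nabla f_\lambda$ is $q$-Lipschitz, so $\xi=\nabla f_\lambda(x^+)-\nabla f_\lambda(x)-v$ has norm at most $q\|v\|$. For $w\in C-x^+$, the projection inequality gives $\langle\nabla f_\lambda(x)+v,w\rangle\ge0$. Therefore,
$$\varphi_{x^+}(w)\ge\langle\xi,w\rangle+\tfrac12\|w\|^2\ge-\tfrac12q^2\|v\|^2\ge q^2\theta(x).$$

(ii) We have $\langle\nabla f_i(x),z-x\rangle\le\varepsilon-\frac\mu2\|z-x\|^2$ for all $i$. Hence $\theta(x)\le\varphi_x(\frac\mu2(z-x))\le\frac{\mu\varepsilon}2-\frac{\mu^2}8\|z-x\|^2$. □

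**Proposition 3.1.** *Under (H1) and (H2), every run satisfies $\alpha_k=1$ and $F(x_{k+1})\preceq F(x_k)$, and converges to a Pareto optimal point.*

*Proof.* Since $\varphi_{x_k}(v_k)\le0$, we have $\frac12\|v_k\|^2\le-\langle\nabla f_i(x_k),v_k\rangle$. The descent lemma then gives
$$f_i(x_k+v_k)\le f_i(x_k)+(1-L)\langle\nabla f_i(x_k),v_k\rangle .$$
As $1-L\ge Q_{k+1}\delta_k$, induction shows that $F(x_k)\preceq C_k$, $\alpha_k=1$ and $F(x_{k+1})\preceq F(x_k)$.

The descent lemma also gives $f_i(x_{k+1})\le f_i(x_k)+(1-\sigma_k)\theta(x_k)$, so $\theta(x_k)\to0$. By Lemma 3.1(ii), the diameters of the nested closed sets $\{z\in C:F(z)\preceq F(x_k)\}$ tend to zero. Their only common point is the limit of the run, and no other feasible point dominates it. □

In particular, the memory parameters $\eta_k$ do not affect the results below. Part (ii) of the next lemma is due to Svaiter [13], and part (i) adapts his argument to constraints.

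**Lemma 3.2.** *Let $\beta=1$, $x,x'\in C$, $e=\|x-x'\|$, $v=v(x)$ and $v'=v(x')$.*

(i) *If all gradients at $x$ and $x'$ have norm at most $\Gamma$, then $\|(x+v)-(x'+v')\|^2\le6\Gamma e+e^2$.*

(ii) *If $C=\mathbb R^n$, then $\|v-v'\|\le e+\sqrt{2e\|v\|}$.*

*Proof.* (i) By (2.1), $L\le1$ and $\|v'\|\le\Gamma$,
$$\theta(x)+\tfrac12\|(x+v)-(x'+v')\|^2\le\varphi_x(v'+x'-x)\le\theta(x')+3\Gamma e+\tfrac12e^2.$$
Add the same inequality with $x$ and $x'$ exchanged.

(ii) Here $\theta(x)+\frac12\|v-v'\|^2\le\varphi_x(v')\le\theta(x')+e\|v'\|$. Adding the symmetric inequality gives $\|v-v'\|^2\le e(2\|v\|+\|v-v'\|)$, which implies the claim. □

From now on, $\{x_k\}$ is the exact run and $\{\tilde x_k\}$ is a run with tolerances $\boldsymbol\sigma$ from the same starting point. Their limits are $x_\infty$ and $\tilde x_\infty$. If

$$\max_i\|\nabla f_i(x_0)\|\le\mu R,\tag{3.2}$$

then strong convexity confines both runs to the ball with center $x_0-\nabla f_1(x_0)/\mu$ and radius $R$. This is the natural scale for comparing them.

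**Definition 3.1.** Fix $\mu$, $L$ and $\beta$. Let $\Delta(\boldsymbol\sigma)$ be the supremum of $\|\tilde x_\infty-x_\infty\|/R$ over all $n$, $m$, $C$, $F$, $x_0$ and $R>0$ satisfying (H1) and (3.2), and all runs with tolerances $\boldsymbol\sigma$. Let $\Delta_0(\boldsymbol\sigma)$ be the same supremum restricted to $C=\mathbb R^n$.

Thus $\Delta_0\le\Delta\le2$. If either hypothesis is dropped, arbitrarily small errors can cause a jump.

**Example 3.1.** (No strong convexity.) Let $\beta=1$, $C=\{(a,b,z):a^2+(b-z)^2\le z^2,\ 0\le z\le2\}$, $F=(b+a,b-a)^\top$ and $x_0=(0,1,1)$. Unit steps are accepted because $F$ is linear. The exact run stops at $(0,0,1)$.

Given $\sigma>0$, the s-compatible step to $\tilde x_1=P_C(\tau,0,1)$ is $\sigma$-approximate for small $\tau>0$. Since $(\tau,0,1)$ is within $\tau^2$ of $C$, we have $f_2(\tilde x_1)<0$. Continue with exact directions. As $C$ is compact, [16, Theorem 5.1] gives a weak Pareto optimal limit $(a,b,z)$. It has $f_2<0$, which forces $b>0$. If $z<2$, increasing $z$ slightly would give an interior point of $C$ with the same value of $F$, contradicting weak optimality. Hence $z=2$, and the two limits are at least 1 apart.

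**Example 3.2.** (Long steps.) Let $C=\mathbb R$, $F(x)=\frac12(x^2,(x-1)^2)^\top$, $\beta=\frac32$, $\eta_k=0$, $\delta_k=\frac14$ and $x_0=-1$. The exact direction $\frac32$ passes the line search, with equality for $f_1$, and the run stops at $\frac12$. For small $\tau>0$, the s-compatible direction $\frac32(1+\tau)$ is halved, and one further exact step ends the run at $(1-3\tau)/8$.

## 4. Stability Analysis: The Constrained Case

In this section, we show that $\Delta(\boldsymbol\sigma)$ has the order $q^{K(\boldsymbol\sigma)}$, where

$$K(\boldsymbol\sigma)=\min\{k\in\mathbb N^*:\ \sigma_j\ge q^{\,k2^{k-j}}\text{ for some }j\le k\}.$$

We exclude the trivial case in which all tolerances vanish, so this number is finite.

**Theorem 4.1.** *Assume (H1) and (H2). Then $\Delta(\boldsymbol\sigma)\le110\,q^{K(\boldsymbol\sigma)}$.*

*Proof.* Replacing $F$ by $R^{-2}F(R\,\cdot)$ and $C$ by $C/R$, we assume $R=1$. Put $k=K(\boldsymbol\sigma)-1$. If $k<H$, the claim follows from $\Delta\le2$ and (3.1). So let $k\ge H$.

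Both runs lie in a ball of radius 1 containing $x_0$, on which $\|\nabla f_i\|\le\mu+2L\le3$. Thus $e_j=\|\tilde x_j-x_j\|\le2$, and Lemma 3.2(i) and (2.2) give
$$e_{j+1}\le\sqrt{20e_j}+3\sqrt{\sigma_j}.$$
The numbers $\varepsilon_j=q^{k2^{k-j}}$ satisfy $\varepsilon_{j+1}=\sqrt{\varepsilon_j}$, and $\sigma_j<\varepsilon_j$ for $j\le k$. Since $e_0=0$, induction yields $e_j\le36\varepsilon_j$ for $j\le k$.

Now fix $j=k-H$. By (3.1),
$$\varepsilon_j\le q^{2k/\mu}\le q^{2k}q^{k/\mu}\le q^{2k}2^{-H}\le\mu q^{2k}.$$
By (2.2) and Lemma 3.1(i), $|\theta(x_j)|\le\frac12\mu^2q^{2j}$. Moreover, $f_i(x_\infty)\le f_i(x_j)$ and $f_i(\tilde x_\infty)\le f_i(\tilde x_j)\le f_i(x_j)+3e_j$. Applying Lemma 3.1(ii) at $x_j$ to both limits, we obtain
$$\|\tilde x_\infty-x_\infty\|\le4q^j+2\sqrt{3e_j/\mu}\le32q^k+21q^k\le110\,q^{k+1}.\qquad\square$$

The next theorem shows that the square root can be lost at essentially every iteration while the exact run keeps its slowest rate. The construction runs in stages. In each stage, an error in one coordinate changes the active objective, and the new active objective creates a larger error in the next coordinate.

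**Theorem 4.2.** *Let $0<2\mu\le L$, assume (H2), and let $0\le J\le K$ be integers with $\sigma_J\ge q^{K2^{K-J}}$. There are a problem satisfying (H1) with $C=\mathbb R\times\mathbb R^N_+$, data $x_0$, $R$ satisfying (3.2), and a run such that*
$$\|\tilde x_\infty-x_\infty\|\ge\frac{\sqrt{\beta L}}{1100}\,q^KR.$$
*All directions of this run are exact except the one at iteration $J$, which is s-compatible. If $J\ge1$, the same two limits occur for all $x_0$ in a box with nonempty interior.*

*Proof.* **Parameters.** Let $N=K-J+H\ge2$ and $T_j=\lceil2^{j-N}/\mu\rceil$ for $1\le j<N$. Note that $T_1=1$. Put
$$k_0=0,\qquad k_1=J,\qquad k_{j+1}=k_j+T_j\quad(1\le j<N),\qquad k_{N+1}=\infty.$$
*Stage $j$* consists of the iterations $k_j\le k<k_{j+1}$. Since $K\le k_N\le K+H+1/\mu$, the number $S=q^{k_N}$ satisfies $q^K/32\le S\le q^K$. Define $c_0=0$ and
$$d_j=2^{j-N-3}\big(\sqrt M\,S\big)^{2^{N-j}},\qquad c_j=\frac4S\sum_{i=1}^jd_i^2\qquad(1\le j\le N).$$
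Then $d_j\le d_{j+1}/2$ for $j<N$, and
$$d_N=\frac{\sqrt M S}8,\qquad d_{N-1}=\frac{MS^2}{16},\qquad\sum_{i}d_i^2\le\frac{MS^2}{48},\qquad c_N\le\frac{MS}{12}.\tag{4.1}$$
For $2\le j\le N$, we have $1-q^{T_{j-1}}\ge1-\exp(-2^{j-1-N})\ge2^{j-N-2}$. Therefore,
$$d_j^2=2^{j-N-2}d_{j-1}\le(1-q^{T_{j-1}})\,d_{j-1}.\tag{4.2}$$

**The problem.** Let $\bar y_0=1/\mu$, and $\bar y_{k+1}=q\bar y_k+c_j$ for $k$ in stage $j$. As $\mu\bar y_k\ge q^k$, the decrements $\bar y_k-\bar y_{k+1}=\mu\bar y_k-c_j$ are at least $11S/12$ for $k\le k_N$. Within a stage, they form a geometric sequence with ratio $q$, so they are always positive.

Let $\psi_0=0$, and for $j\ge1$ choose $\psi_j$ with
$$\psi_j'(y)=-c_j+M\min\{\max\{y-\bar y_{k_j},0\},1\}.$$
For $x=(y,z)\in\mathbb R\times\mathbb R^N$, put $g_j(x)=\frac\mu2\|x\|^2+\psi_j(y)$. The $2N+1$ objectives are
$$a_0=g_0+\sum_id_iz_i,\qquad a_1=g_1,\qquad a_j=g_j+z_{j-1}\ \ (2\le j\le N),$$
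$$b_j=g_j-d_jz_j\ \ (1\le j\le N).$$
They satisfy (H1). The starting point is $(y_0,z)$ with $1/\mu-S/4\le y_0\le1/\mu$. We take $z=0$ if $J=0$, and allow $0\le z_i\le d_i$ if $J\ge1$. All gradients there have norm at most 3, so (3.2) holds with $R=3/\mu$.

Put $y_k=\bar y_k-q^k(\bar y_0-y_0)$ and $s_k=y_k-y_{k+1}$. Then $s_k\ge S/2$ for $k\le k_N$. Let $k=k_j+h$ belong to stage $j$. We have $s_k=\mu y_k-c_j=q^hs_{k_j}$, and $\psi_i'(y_k)=-c_i$ for $i\le j$. For $i>j$, we have $y_k-\bar y_{k_i}\ge S/2$, whence $\psi_i'(y_k)-\psi_j'(y_k)\ge MS/4$. Consequently, the numbers $E_i=(\psi_i'(y_k)-\psi_j'(y_k))s_k$ satisfy
$$E_j=0,\qquad E_i\ge2d_j^2q^h\quad(i<j),\qquad E_i\ge MS^2/8\quad(i>j).\tag{4.3}$$

**The exact run.** At $x=(y_k,0)$ in stage $j$, we have $v:=P_{C-x}(-\nabla a_j(x))=(-s_k,0)$. For $f\in\{a_i,b_i\}$, it satisfies $\langle\nabla f-\nabla a_j,v\rangle=-E_i\le0$. By Lemma 2.1(i), $v$ is exact.

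If $J\ge1$, then at the starting point $v:=P_{C-x_0}(-\nabla a_0(x_0))=(-s_0,-z)$. For every other objective $f$, (4.1) and (4.3) give
$$\langle\nabla f-\nabla a_0,v\rangle\le-MS^2/8+2\sum_id_i^2<0.$$
So this direction is also exact. In all cases, $x_k=(y_k,0)$ for $k\ge J$, and $x_\infty=(c_N/\mu,0)$.

**The inexact run.** Follow the exact run up to $x_J$. Afterwards, in stage $j\ge1$, use
$$v=-\nabla b_j(\tilde x_k)=(-s_k,w).$$
This step multiplies $z$ by $q$ and adds $d_j$ to its $j$th coordinate, so it is feasible. At $k=k_j+h$, we therefore have
$$w_i=0\quad(i>j),\qquad w_j=d_jq^h,\qquad w_i=-d_i(1-q^{T_i})q^{k-k_{i+1}}\in[-d_iq^h,0]\quad(i<j).$$
Write an objective as $f=g_i+l(z)$ with $l$ linear. Then
$$\langle\nabla f-\nabla b_j,v\rangle=-E_i+d_j^2q^h+l(w).\tag{4.4}$$
This quantity is nonpositive in each of the following cases.

- If $i<j$, then $l(w)\le d_j^2q^h$, and (4.3) applies.
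- If $i>j$, then $l(w)\le d_j$, and (4.4) is at most $-MS^2/8+2d_{N-1}=0$.
- If $f=a_j$ and $j\ge2$, then $l(w)=w_{j-1}\le-d_j^2q^h$ by (4.2).

Hence all directions in the stages $j\ge2$ are exact. Stage 1 consists of iteration $J$ alone. There the maximum of (4.4) is $d_1^2$, attained by $a_1$. Since $\|v\|\ge S/2$,
$$\frac{2d_1^2}{\|v\|^2}\le S^{2^N-2}\le S^{2^{N-1}}\le q^{K2^{K-J}}\le\sigma_J .$$
By Lemma 2.1(ii), this direction is s-compatible and $\sigma_J$-approximate.

Finally, $\tilde x_\infty=(c_N/\mu,0,\cdots,0,d_N/\mu)$. Thus
$$\frac{\|\tilde x_\infty-x_\infty\|}R=\frac{\sqrt M\,S}{24}\ge\frac{\sqrt L}{1100}\,q^K.\qquad\square$$

We now obtain the main result, which is the precise form of (1.2).

**Theorem 4.3.** *Assume (H1) and (H2). Then*
$$\frac{\sqrt{\beta L}}{1100}\,q^{K(\boldsymbol\sigma)}\le\Delta(\boldsymbol\sigma)\le110\,q^{K(\boldsymbol\sigma)}.$$
*If $\sigma_k=2^{-\ell}$ for all $k$, where $\ell\ge2$, then*
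$$\frac{\sqrt{\beta L}}{8800}\Big(\frac{\log\ell}\ell\Big)^\gamma\le\Delta(\boldsymbol\sigma)\le110\Big(\frac{\log\ell}\ell\Big)^\gamma.$$

*Proof.* The first assertion combines Theorems 4.1 and 4.2. For a constant tolerance, $K=K(\boldsymbol\sigma)$ is the least $k$ with $\gamma k2^k\ge\ell$. If $2^K<\ell/\log\ell$, then $K<\log\ell$ and $\gamma K2^K<\ell$, which is false. On the other hand, $k=\lceil\log(2\ell/(\mu\log\ell))\rceil$ is at least $\frac12\log\ell$, so $\gamma k2^k\ge\ell$. Hence
$$\frac{\ell}{\log\ell}\le2^K\le\frac4\mu\cdot\frac{\ell}{\log\ell}.$$
It remains to use $q^K=2^{-\gamma K}$ and (3.1). □

**Remark 4.1.** For the constant tolerance $\sigma=2^{-2^{1/(\beta\mu)}}$, Theorem 4.3 gives $\Delta\ge\sqrt{\beta L}/35200$, however large $L/\mu$ is. For any positive constant tolerance, Theorem 4.2 also applies with $J=1$ and $K=K(\boldsymbol\sigma)+1$. The worst-case order is then attained on an open set of starting points, on which the exact limit is constant.

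## 5. Stability Analysis: The Unconstrained Case

Without constraints, Lemma 3.2(ii) allows errors to be measured relative to the current step. The relevant index becomes
$$K_0(\boldsymbol\sigma)=\min\{k\in\mathbb N^*:\ \sigma_j\ge2^{-2^{k-j}}\text{ for some }j\le k\}.$$
For the constant tolerance $2^{-\ell}$ with $\ell\ge2$, it equals $\lceil\log\ell\rceil$, so that $\frac12\ell^{-\gamma}\le q^{K_0}\le\ell^{-\gamma}$. The next theorem therefore shows that the factor $(\log\ell)^\gamma$ in Theorem 4.3 is caused by the constraints.

**Theorem 5.1.** *Assume (H1) and (H2). Then*
$$\frac{\beta^2\mu L}{32}\,q^{K_0(\boldsymbol\sigma)}\le\Delta_0(\boldsymbol\sigma)\le320\,q^{K_0(\boldsymbol\sigma)}.$$
*The lower bound holds already for $n=m=2$, with a single inexact direction, which is s-compatible.*

*Proof.* **Upper bound.** Let $R=1$ and $k=K_0(\boldsymbol\sigma)-1$. By $\Delta_0\le2$ and (3.1), we may assume $k\ge H+1$. Write $\|\tilde x_j-x_j\|=r_jq^j$. Since $\|v(x_j)\|\le\mu q^j\le q^j/2$, Lemma 3.2(ii) gives
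$$\|v(\tilde x_j)-v(x_j)\|\le(r_j+\sqrt{r_j})q^j.$$
By (2.2), the direction used at $\tilde x_j$ is within $\sqrt{\sigma_j}\,\|v(\tilde x_j)\|$ of $v(\tilde x_j)$. Thus $qr_{j+1}\le3r_j+2\sqrt{r_j}+\frac12\sqrt{\sigma_j}$, and
$$r_{j+1}\le10\sqrt{r_j}+\sqrt{\sigma_j}\qquad\text{whenever }r_j\le1.$$
By induction, $r_j\le128\cdot2^{-2^{k-j}}\le1$ for $j\le k-3$.

For $j=k-H-1$, this gives $r_j\le2^{7-4/\mu}\le\mu$. Another use of Lemma 3.2(ii) yields $\|v(\tilde x_j)\|\le(2+\sqrt2)\mu q^j$. Applying Lemma 3.1(ii) at $\tilde x_j$ and at $x_j$, we conclude that
$$\|\tilde x_\infty-x_\infty\|\le7q^j+\mu q^j+2q^j\le320\,q^{k+1}.$$

**Lower bound.** Put $N=K_0(\boldsymbol\sigma)$ and $S=q^N$, and take $J\le N$ with $\sigma_J\ge2^{-2^{N-J}}$. Let $d_k=0$ for $k<J$, and
$$d_k=\tfrac12MS\cdot4^{-2^{N-k}}\qquad(J\le k\le N).$$
Then $d_{k-1}\le d_k/4$, $d_N=MS/8$, and $d_k^2=\frac12MSd_{k-1}$ for $J<k\le N$. For $0\le k\le N$, define
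$$e_0=0,\qquad e_{k+1}=qe_k+d_k,\qquad h_k=M\sum_{i\le k}e_i,\qquad p_k=h_k+d_k.$$
We have $d_{k-1}\le e_k\le d_k/3$. Hence $h_k\le d_k$, and the nondecreasing sequence $p_k$ is bounded by $MS/4$.

Set $a_0=b_0=1/\mu$, $a_{k+1}=qa_k+p_k$ and $b_{k+1}=qb_k+h_k$. Then $a_k-b_k=e_k$, and for $k\le N$,
$$s_k:=a_k-a_{k+1}=\mu a_k-p_k\ge\tfrac34S,\qquad b_k-a_{k+1}=s_k-e_k\ge\tfrac12S.$$
Let $\phi$ and $\psi$ be the piecewise linear functions, constant on each side of $[b_N,a_0]$, that interpolate
$$\phi(a_k)=\phi(b_k)=-p_k,\qquad\psi(b_k)=-h_k,\qquad\psi(a_k)=-h_k+Me_k\qquad(0\le k\le N).$$
By the preceding estimates, their slopes lie in $[0,M]$. Choose $U$ and $V$ with $U'(t)=\mu t+\phi(t)$ and $V'(t)=\mu t+\psi(t)$, and define
$$f_1(a,b)=U(a)+V(b),\qquad f_2(a,b)=V(a)+U(b).$$
Then (H1) holds, and (3.2) holds at $x_0=(a_0,b_0)$ with $R=\sqrt2/\mu$. By symmetry and uniqueness of the exact direction, the exact run stays on the diagonal $a=b$.

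At $(a_k,b_k)$ with $k\le N$, the direction $v=-\nabla f_1=-(s_k,\,s_k+d_k-\mu e_k)$ leads to $(a_{k+1},b_{k+1})$. Since $\nabla f_2-\nabla f_1=(d_k+Me_k,\,-d_k)$ at $(a_k,b_k)$,
$$\langle\nabla f_2-\nabla f_1,v\rangle\le d_k^2-Me_ks_k.$$
The right side is nonpositive for $k\ne J$. For $k=J$, it equals $d_J^2\le\sigma_JS^2/8\le\sigma_J\|v\|^2/2$. By Lemma 2.1(ii), the points $\tilde x_k=(a_k,b_k)$, $k\le N+1$, begin an admissible run. Continue it with exact directions.

The quadrant $(-\infty,b_N]^2$ contains $\tilde x_{N+1}$. It also contains $u=(p_N,h_N)/\mu$ and $u'=(h_N,p_N)/\mu$, because $p_N/\mu=a_N-s_N/\mu\le a_{N+1}$. In this quadrant, $\nabla f_1(x)=\mu(x-u)$ and $\nabla f_2(x)=\mu(x-u')$, so $v(x)=\mu(P_{[u,u']}(x)-x)$. It follows that $\tilde x_\infty=P_{[u,u']}(\tilde x_{N+1})$. The coordinates of this point differ by $\min\{e_{N+1},d_N/\mu\}\ge d_N$. Therefore,
$$\frac{\|\tilde x_\infty-x_\infty\|}{R}\ge\frac{\mu d_N}2\ge\frac{\mu L}{32}\,q^N.\qquad\square$$

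## 6. Stability Analysis: The Case of a Fixed Problem

The problems constructed so far vary with the tolerances, which leaves room for a better rate on each individual problem. We now show that no larger exponent holds for all problems, even with problem-dependent constants. The construction uses at every iteration the known fact that solutions of degenerate conic programs can move like a fractional power of a perturbation; see [2].

**Theorem 6.1.** *Let $0<2\mu\le L$, assume (H2), and let $\gamma'>\gamma$. There are a problem satisfying (H1) with $m=2$ and $n=4$, and a point $x_0\in C$, with the following property. For every sufficiently small $\sigma>0$, some run whose first direction is s-compatible and $\sigma$-approximate, and whose other directions are exact, satisfies*
$$\|\tilde x_\infty-x_\infty\|\ge(\log(1/\sigma))^{-\gamma'}.$$

*Proof.* **The problem.** Choose $a\in(1,2)$ near 1, and then $\rho\in(\mu,\frac32\mu)$ near $\mu$, so that $\omega=a/(a+1)$ and $p=1-\rho$ satisfy
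$$\gamma'':=\frac{a\log(1/p)}{\log(1/\omega)}<\gamma',\qquad q^2<p^{1/\omega}.\tag{6.1}$$
Let $\chi$ be a smooth function on $\mathbb R^2$ that is supported in the open disc of radius $\rho/2$ about $(1,0)$ and equals $(y-1)w$ near that point. Define
$$g(y,w)=b\sum_{k\ge0}p^{2k}\chi(p^{-k}y,p^{-k}w).$$
The summands have disjoint supports and uniformly bounded Hessians. We can therefore fix $0<b\le\min\{\rho/2,p\}$ such that $\nabla g$ is $(\rho-\mu)$-Lipschitz. Note that $\nabla g(0)=0$.

For $x=(y,w,t,u)$, let
$$f_\pm(x)=\tfrac\rho2\|x\|^2+u\pm\big(t+g(y,w)\big),\qquad C=\mathbb R\times\mathcal K,$$
where $\mathcal K=\{(w,t,u):w,u\ge0,\ |t|^a\le uw^{a-1}\}$ is a power cone. Then (H1) holds.

Put $A=\max\{4/\rho,\,2/(a-1)\}$. Fix $0<\vartheta\le\rho/(32A)$ such that $\chi=(y-1)w$ near the square $\{|y-1|\le\vartheta,\ |w|\le\vartheta\}$. Let $x_0=(Y_0,0,0,0)$, where $Y_0$ is a sufficiently high power of $p$, and put $Y_k=p^kY_0$. Until $Y_0$ is fixed below, the constants in $O(\cdot)$ are independent of $Y_0$, $\sigma$ and $k$. The tolerance $\sigma$ is always taken small in terms of $Y_0$.

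**One step.** The convex combinations of $f_\pm$ are $\frac\rho2\|x\|^2+u-\lambda(t+g)$ with $|\lambda|\le1$. The corresponding s-compatible step is
$$y^+=py+\lambda g_y,\qquad(w^+,t^+,u^+)=P_{\mathcal K}(pw+\lambda g_w,\ pt+\lambda,\ pu-1).\tag{6.2}$$
If $w^+=0$, then $t^+=0$. If $w^+>0$ and $pu<1$, put $r=t^+/w^+$ and $\nu=1+u^+-pu$. The projection in (6.2) is then characterized by $u^+=|r|^aw^+$ and
$$w^+=pw+\lambda g_w+\nu(a-1)|r|^a,\qquad\lambda=t^+-pt+\nu a|r|^{a-1}\operatorname{sgn}r.\tag{6.3}$$
Taking $\lambda=0$ in (6.2) and using Lemma 2.1(i), we see that $x_k=(Y_k,0,0,0)$. Thus $x_\infty=0$.

Write $\tilde x_k=(y_k,w_k,t_k,u_k)$. For the first step, solve (6.3) with $r=\sigma$. This gives
$$\nu=\frac1{1-(a-1)\sigma^{2a}},\qquad y_1=Y_1,\qquad w_1=\nu(a-1)\sigma^a,\qquad t_1=\sigma w_1\ge\sigma^3,$$
with $\lambda\in(0,1)$. This direction differs from $v(x_0)$ by $O(\sigma^a)=o(\sigma)$. As $\varphi_{x_0}$ is locally Lipschitz and $\theta(x_0)<0$, it is $\sigma$-approximate for small $\sigma$.

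All later directions are exact. By continuity of $\theta$ and Lemma 3.1(i),
$$\|\tilde x_{k+1}-\tilde x_k\|=O(Y_0q^k),\qquad\|\tilde x_k\|=O(Y_0).\tag{6.4}$$
In particular, $\frac12\le\nu\le2$ throughout. The residual of the projection in (6.2) is $(0,\lambda,-1)+O(Y_0)$ and lies in the polar cone of $\mathcal K$. Testing it against $(1,\pm r_0,r_0^a)\in\mathcal K$, where $r_0^{a-1}=\frac12$, gives $|\lambda|\le\frac12+O(Y_0)<1$. Both weights are thus positive. By Lemma 2.1(i), every step after the first satisfies
$$t^+-t+g_y(y^+-y)+g_w(w^+-w)=0.\tag{6.5}$$

**Growth of the error.** Let $N\le\infty$ be the first index with $w_N>\vartheta Y_N$, and put $\zeta_k=y_k-Y_k$. We claim that
$$t_k>0,\qquad0\le\zeta_k\le w_k,\qquad A^{-1}t_k^\omega\le w_k\le At_k^\omega\qquad(1\le k\le N),\tag{6.6}$$
$$t_{k+1}\ge t_k+\tfrac14b\rho Y_kw_k\qquad(1\le k<N).\tag{6.7}$$
The formulas for the first step give (6.6) for $k=1$. Suppose that it holds for some $k<N$, and drop the index. Then $g_y=bw$, $g_w=b\zeta$ and $\rho Y/2\le y-y^+\le2\rho Y$. Equation (6.5) becomes
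$$t^+=t+bw(y-y^+)-b\zeta(w^+-w).\tag{6.8}$$

We first show that $w^+\le\rho Y/4$. Otherwise $w\le w^+/(8A)$, and (6.3) gives $|r|\ge\frac14(w^+)^{1/a}$. But (6.8) and $t\le(Aw)^{1/\omega}$ give $|r|\le\frac18(w^+)^{1/a}+O(w^+)$. Since $w^+=O(Y_0)$ and $a>1$, these bounds are incompatible for small $Y_0$.

Now (6.8) implies (6.7). Hence $t^+>t$ and $w^+>0$, and $\lambda>0$ by (6.3). Consequently,
$$\zeta^+=p\zeta+\lambda bw\ge0,\qquad w^+-\zeta^+\ge(p-\lambda b)(w-\zeta)\ge0.$$
Also, (6.3) gives $w^+\ge r^a/A$, so $w^+\ge A^{-1}(t^+)^\omega$. If $w^+\le w$, then $w^+\le A(t^+)^\omega$ follows from $t^+>t$. If $w^+>w$, then (6.3) gives $\frac\rho2w^+\le2r^a$, with the same conclusion. This proves the claim.

We now fix $Y_0$. From here on, constants may depend on it, but not on $\sigma$. With $c=b\rho/(4A)$, (6.6) and (6.7) show that $\tau_k=t_k/(cY_k)^{a+1}$ satisfies $\tau_{k+1}\ge\tau_k^\omega$ for $1\le k<N$. Moreover, $\tau_1\ge\sigma^3$. Let
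$$\ell=\log(1/\sigma),\qquad I=1+\lceil\log\ell/\log(1/\omega)\rceil.$$
If $N>I$, then $\tau_I\ge\frac18$, and for $I\le k<N$,
$$\vartheta Y_k\ge w_k\ge A^{-1}t_I^\omega\ge c_1Y_I^a$$
with some $c_1>0$. Thus $N$ is finite. Whether or not $N>I$, there are $c_2,c_3>0$ such that
$$Y_N\ge c_2Y_I^a\ge c_3\,\ell^{-\gamma''}.\tag{6.9}$$

**Persistence of the error.** Let $D=\|\tilde x_\infty\|$. In view of (6.1) and (6.9), it suffices to bound $D/Y_N$ away from zero as $\sigma\to0$. We may assume $D\le Y_N$. By Lemma 3.2(i), $w_k\to0$ for each fixed $k$ as $\sigma\to0$, so $N\to\infty$.

By (6.4), $\|\tilde x_k\|=O(q^N)$ for $k\ge N$. Then (6.5) and (6.1) give
$$|t_\infty-t_N|\le\sum_{k\ge N}\|\tilde x_k\|\,\|\tilde x_{k+1}-\tilde x_k\|=O(q^{2N})=o\big(Y_N^{1/\omega}\big).$$
On the other hand, $t_N\ge(\vartheta Y_N/A)^{1/\omega}$ by (6.6). Hence $t_\infty\ge\frac12(\vartheta Y_N/A)^{1/\omega}$ for small $\sigma$.

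Finally, (6.3) gives $|t^+|=O\big(w^+(w^++\|x\|)^{1/a}\big)$ at every step. Passing to the limit yields $t_\infty=O(D^{1/\omega})$. Thus $D\ge c_4Y_N$ for some $c_4>0$, as required. □

## 7. Conclusion

For smooth strongly convex objectives and short steps, we determined the worst-case order of the displacement of the selected Pareto point for every admissible sequence of relative tolerances. With a constant tolerance $2^{-\ell}$, it is $(\log\ell/\ell)^\gamma$ with constraints and $\ell^{-\gamma}$ without them. Fixed constrained problems with two objectives come arbitrarily close to the exponent $\gamma$. These are worst-case statements, and nondegenerate problems may behave much better. In Theorem 4.2, the dimension and the number of objectives grow with the required accuracy. We have not determined whether the factor $(\log\ell)^\gamma$ remains necessary when both are bounded.
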